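# The Price of Silent Task Switches in Non-Stationary Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning pools data across tasks, so it usually relies on knowing which task produced each observation. We determine the worst-case cost of losing this knowledge in sequential bandits. Suppose that a batch agent attains a certain regret per task by pooling $k$ tasks, and that its total regret shrinks at least at the square-root rate for fewer or shorter tasks. Consider any finite class $\Phi$ of representations and any task sequence, fixed in advance, in which each task lasts at least $N$ rounds and the representation takes $n_c$ successive values. We give an algorithm that is told of no switch and matches the batch regret per task after $\tilde O(k^3n_c\log|\Phi|)$ tasks, up to logarithmic factors and an additive $\tilde O(\sqrt N)$. It needs neither detectable switches nor diverse tasks, but it is not computationally efficient. Its main tool is an identity that cancels the bias caused by an unseen switch. A lower bound for bandits with side observations shows that the exponent 3 is optimal, whereas $\tilde O(kn_c\log|\Phi|)$ tasks of length $\Theta(N)$ suffice when switches are announced.

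## 1. Introduction and Problem Setup

An agent that meets many related tasks can learn what they have in common and use it on the next one. In a continuing stream of experience, however, nobody marks where one task ends. An experiment that straddles a switch can produce evidence that neither task would have produced, and this evidence contaminates the learned representation.

Qin et al. (2021) posed this problem for linear bandits with a changing representation. Their regret bound separates the cost of learning the representation from the costs of noticing representation and task switches. It assumes that every switch produces a detectable change and that the tasks are diverse. Two questions remain. Can a representation be learned when switches cannot be detected? If so, what does their silence cost? We answer both for general representation classes.

**Related Work** The model of a batch of tasks drawn from a common environment goes back to Baxter (2000). Yang et al. (2021) and Hu et al. (2021) study batches of linear bandits in $\mathbb R^d$ that share an $r$-dimensional subspace. For $S$ sequential tasks of length $N$ on an ellipsoid, Duong et al. (2024, 2026) remove task diversity and reach regret $\tilde O(Sr\sqrt N+dS^{2/3}N^{2/3}+Sd^2+Nr)$. They assume known task boundaries, as do Qin et al. (2022) and, for general classes in supervised learning, Alquier et al. (2017) and Wang et al. (2025). Khosravi and Huo (2026) study linear bandits with a moving subspace. The black-box methods of Wei and Luo (2021) and Gerogiannis et al. (2026) handle unannounced changes by restarting a single-task learner, so they transfer no representation.

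Our score functions come from exploration by optimization and its link to the decision-estimation coefficient (Lattimore and Szepesvári, 2020; Foster et al., 2021, 2022). We use the form with grouped models developed by Liu et al. (2025) and Chen and Rakhlin (2025). We also use fixed share (Herbster and Warmuth, 1998), its bandit version (Auer et al., 2002), and multi-scale restarts in the spirit of Wei and Luo (2021).

**Problem Setup** Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. Their sizes enter none of our bounds. Every observation includes a reward $y\in[0,1]$. A *task* $M$ assigns to each action $x$ a distribution $M(\cdot\mid x)$ on $\mathcal O$, with mean reward $f_M(x)$. Let $f_M^*=\max_xf_M(x)$. Taking actions to be policies covers contextual bandits and episodic reinforcement learning.

The agent knows a finite class $\Phi$ of *representations*. For each $\phi\in\Phi$ it knows the set $\mathcal T_\phi$ of tasks compatible with $\phi$, which may be infinite. At round $t\le T$ it plays $x_t$ and observes $o_t\sim M_t(\cdot\mid x_t)$. Its regret is
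$$R_T=\sum_{t=1}^T\big(f^*_{M_t}-f_{M_t}(x_t)\big).$$

**Assumption 1 (Silent Switches)** *The sequence $(M_t)$ is fixed in advance. It is constant on consecutive intervals of at least $N$ rounds each. There are representations $\phi_t$ with $M_t\in\mathcal T_{\phi_t}$ that change at most $n_c-1$ times. The agent knows $N$ and $T$, but no switch time.*

We write $S=T/N$ and $\Lambda=n_c\log(2T|\Phi|)$. The letters $C$ and $c$ denote positive absolute constants.

Our benchmark is the *batch problem*. Here $j$ tasks are drawn independently from an unknown, finitely supported distribution on an unknown $\mathcal T_\phi$. The agent plays each task $n$ times, in any order it chooses adaptively. Let $R^{\rm b}(j,n)$ be the minimax expected total regret, and define
$$\rho(k)=\max_{j\le k,\ n\le N}\frac{R^{\rm b}(j,n)}{\sqrt{kjn}}.$$
If $R^{\rm b}(j,n)/\sqrt{jn}$ is nondecreasing in both arguments, then $\rho(k)\sqrt N$ is exactly the regret per task in a batch of size $k$. In general, $\rho$ gives no credit for rates faster than the square root. For example, a bound $R^{\rm b}(j,n)\le(jr+d\sqrt{rj})\sqrt n$ gives $\rho(k)\le r+d\sqrt{r/k}$.

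**Contributions** First, under Assumption 1 and for any $k$, we achieve
$$\mathbb ER_T=\tilde O\Big(\underbrace{S\rho(k)\sqrt N}_{\text{batch rate}}+\underbrace{S\sqrt N}_{\text{tracking}}+\underbrace{k^3\Lambda\,(1+\rho(k))\sqrt N}_{\text{learning through silent switches}}\Big).$$
Thus batch guarantees carry over to silent, non-stationary streams without detectability or diversity. Second, we show that none of the exponents in $k^3n_c\log|\Phi|$ can be lowered in general. With announced switches and tasks of length $\Theta(N)$, the factor $k^3$ drops to $k$, so the cube is caused by silence. Third, we derive bounds for linear bandits with undetectable switches, including on arbitrary action sets.

## 2. Spliced Representation Learning and Transfer Algorithm

Our algorithm, SRLT, has four components, which we describe in turn. Fix $k\ge1$, and let
$$a=C\log(3N)\big(\rho(k)+\sqrt{\log(3N)}\big)\ge1 .$$
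For a randomized $n$-round policy $p$, let $\operatorname{reg}(p,M)$ be its expected regret on the single task $M$. Its *transcript* $z$ is its sequence of actions and observations.

**Representation Transfer** The agent stores its knowledge as a distribution $w$ on $\Phi$. The following lemma, proved in Appendix B, turns $w$ into a policy. Whenever this policy does worse than the batch rate, its transcript favors the true representation.

**Lemma 1 (Policy and score)** *For every $w$ and $n\le N$, there are an $n$-round policy $p$ and scores $g_z\in[-\frac12,\frac12]^\Phi$ such that, for all $\phi$ and all $M\in\mathcal T_\phi$,*
$$\operatorname{reg}(p,M)\le a\sqrt n\,\Big(1+16k\,\mathbb E^p_M\big[g_z(\phi)-\langle w,g_z+g_z^2\rangle\big]\Big).$$

**Representation Learning** Distributions on a finite set $\mathcal I$ are updated by the fixed-share rule
$$\mathrm{FS}_u(w,g)(i)=\Big(1-\frac1{2u}\Big)\frac{w(i)e^{g(i)}}{\langle w,e^g\rangle}+\frac1{2u|\mathcal I|}.$$
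The uniform term lets the weights follow a changing representation.

**Playing Through a Task Switch** Lemma 1 says nothing about a run that straddles a switch. Algorithm 1 limits the regret of such runs. We may assume $N\ge27$, since otherwise $R_T\le6S\sqrt N$. Let $q\ge0$ be the largest integer such that $9m\le N$, where
$$J=q+1,\qquad m=(J+2)J4^q.$$
Then $m>N/99$.

> **Algorithm 1 (Track)**
>
> **Input:** policies $p_0,\dots,p_q$, where $p_j$ has length $4^j$. Optionally, a *guest* policy of length at most $4^q$ and a budget $\theta$.
>
> Group $m$ rounds into $J4^q$ *ticks*. Each tick has one *lead* round, one round for each *lane* $0,\dots,q$, and one round for a guest lane. Lane $j$ keeps a nonempty list of actions, initially arbitrary.
>
> 1. In the lead round, draw $j$ from a distribution $\pi$, initially uniform. Play a uniform element of list $j$, receive $y^0$, and set $\pi\leftarrow\mathrm{FS}_{J4^q}\big(\pi,-2^{-q}(1-y^0)\mathbf 1_j/\pi(j)\big)$.
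> 2. An *attempt* runs a policy afresh in one lane. It is *aborted* as soon as the sum of $y^0-y$ over its ticks exceeds its budget, where $y$ is its own reward.
> 3. Lane $j$ works in periods of $P_j=J2^{q+j}$ ticks. A period opens with slots $i=0,\dots,q$ of $4^j$ ticks each. Slot $i$ holds an attempt of $p_j$ with budget $4^i$, provided all earlier attempts of the period were aborted. At the end of the period, the actions of the completed attempt become list $j$. (Slot $q$ cannot abort.)
> 4. The guest lane makes one attempt of the guest, with budget $\theta$, from the first tick.
> 5. A lane with no running attempt repeats the lead action.

**Task Switch Cancellation** A straddling run also biases the score. We remove this bias by imitating a switch on purpose and subtracting the result.

In a *frame* of rounds $1,\dots,3m$, consider two kinds of $m$-round schedules.

- The $2m-1$ *straight* schedules are $(s+1,\dots,s+m)$, for $1\le s\le2m-1$.
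- The $m-1$ *spliced* schedules jump over the middle third. They are $(m-s+1,\dots,m,\ 2m+1,\dots,3m-s)$, for $1\le s\le m-1$.

Draw one of these $3m-2$ schedules uniformly. Set $\chi=(3m-2)/m$ if it is straight and $\chi=-(3m-2)/m$ if it is spliced.

**Lemma 2 (Splicing identity)** *Suppose that the frame contains at most one switch. Run any $m$-round policy on the schedule, showing it only its own rounds. Then every bounded function $\psi$ of the run satisfies*
$$\mathbb E[\chi\psi]=\frac1m\sum_{t=m+1}^{2m}\mathbb E_{M_t}[\psi],$$
*where $\mathbb E_{M_t}$ refers to a run played entirely on $M_t$.*

**Proof** Let the first task end at round $\tau$. The law of the run depends on the schedule only through the number $\ell$ of its rounds that are at most $\tau$. Count straight schedules with sign $+$ and spliced ones with sign $-$.

Fix $1\le i\le m$. The $i$-th rounds of the straight schedules are $i+1,\dots,i+2m-1$. Those of the spliced schedules are the same numbers with $m+1,\dots,2m$ removed. So the signed number of schedules with $\ell\ge i$ equals the number of middle rounds that are at most $\tau$, whatever $i$ is.

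Each value $0<\ell<m$ therefore has signed count zero, and $\ell=m$ counts the middle rounds of the first task. The total signed count is $m$, so $\ell=0$ counts the middle rounds of the second task. ∎

**The Main Algorithm: SRLT** Cut time into $F=\lceil T/(3m)\rceil\le34S$ frames. The policies used in frame $e$ are scored in frames $e-1$ and $e+1$.

> **Algorithm 2 (SRLT)**
>
> For $0\le j\le q$, let $w_{1,j},w_{2,j},w_{3,j}$ be uniform. Let $(p_{e,j},g^{e,j})$ be given by Lemma 1 for $w_{e,j}$ and $n=4^j$. Initialize all $G_{e,j}=0\in\mathbb R^\Phi$. In frame $e$, every run of Track uses $p_{e,0},\dots,p_{e,q}$.
>
> 1. With probability $1/k$, draw $(e',j)$ uniformly from $\{e-1,e+1\}\times\{0,\dots,q\}$.
> 2. If a pair with $1\le e'\le F$ was drawn, draw a schedule and run Track on it with guest $p_{e',j}$ and budget $32ak2^j$. If the guest completes with transcript $z$, add $2Jk\chi\,g^{e',j}_z$ to $G_{e',j}$.
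> 3. Fill the remaining $2m$ or $3m$ rounds, in time order, with separate runs of Track without a guest.
> 4. If $e\ge2$, set $w_{e+2,j}=\mathrm{FS}_T\big(w_{e-1,j},\,G_{e-1,j}/(6Jk^2)\big)$ for every $j$.

**Theorem 1 (Upper bound for the regret)** *Under Assumption 1, for every $k\ge1$, SRLT satisfies*
$$\mathbb ER_T\le C\log^7(3N)\,\big(1+\rho(k)\big)\sqrt N\,\big(S+k^3\Lambda\big).$$

The algorithm does not use $n_c$. Informally, the cube arises as follows. A policy that is slightly too costly produces a score advantage of order $1/k$. Splicing removes the bias but leaves noise of order one, so about $k^2$ experiments are needed. A straddling experiment may cost $k$ times the regret of an ordinary task, so only one task in $k$ can host one. Both losses disappear when switches are announced.

**Proposition 1 (Announced switches)** *In the setting of Assumption 1, suppose that task switches are announced and that no task lasts more than $3N$ rounds. Then some agent has $\mathbb ER_T\le C\log^2(3N)(1+\rho(k))\sqrt N\,(S+k\Lambda)$.*

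**Lower bound.** With silent switches, no algorithm avoids the cube.

**Theorem 2 (Lower bound for the regret)** *Let $H\ge C$, $1\le\beta\le2^{H/7}$ and $L,n_c\ge1$ be integers. Put $N=\beta4^H$ and $k=\beta2^H$. There are a representation class with side observations and a horizon $T=SN$ such that*
$$\log|\Phi|\le CLH,\qquad\rho(k)\le CH,\qquad c\beta^{-10}k^3n_cL\le S\le k^3n_cL,$$
*and every agent has*
$$\mathbb ER_T\ge\tfrac1{64}\sqrt\beta\,S\sqrt N$$
*on some sequence that satisfies Assumption 1 and has task lengths in $[N,3N]$.*

Take $\beta=\lfloor2^{\epsilon H}\rfloor$ for a small $\epsilon>0$, and $L=n_c=1$. Then $\rho(k)$, $\log|\Phi|$ and $\log T$ are all $O(\log k)$. Yet at a horizon $S\ge ck^{3-10\epsilon}$, the regret per task still exceeds the batch rate by a power of $k$. So Theorem 1 fails with any exponent below 3, whatever the logarithmic factors. Taking $L=k$ or $n_c=k$ shows in the same way that the exponents of $\log|\Phi|$ and $n_c$ cannot be lowered.

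**Linear Bandits** We return to the model of Qin et al. (2021).

**Corollary 1** *Let $y_t=x_t^\top\theta_t+\eta_t$, with $\|x_t\|,\|\theta_t\|\le1$ and i.i.d. centered 1-sub-Gaussian noise. Suppose that the tasks are fixed in advance, last at least $N$ rounds, switch silently, and lie in $n_c$ successive subspaces of $\mathbb R^d$ of known dimension $r$.*

1. *On the unit ball, with $\|\theta_t\|$ bounded below by a constant, expected regret $\tilde O(Sr\sqrt N+n_cd^{13}r^{-7}\sqrt N)$ is achievable.*
2. *On any fixed compact action set, expected regret $\tilde O(S\sqrt{drN}+n_cd^{9/2}r^{3/2}\sqrt N)$ is achievable.*

The first bound reaches the known-subspace rate after a number of tasks that depends only logarithmically on $N$. The bound of Duong et al. (2026) needs $S\gtrsim d^3\sqrt N/r^3$ for this, even with known boundaries and one subspace. The powers of $d$ above come from the general theorem, and we do not claim that they are optimal.

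## 3. Conclusions and Future Work

If tasks last long enough, a representation can be learned without locating any switch. In the worst case, silence raises the number of tasks needed from linear to cubic in the batch size.

Our result is statistical, since Lemma 1 solves an optimization problem over all policies. The hard instance uses side observations, and particular models may admit smaller exponents. It remains open whether a bound on the average task length can replace the bound on the minimum length.

## References

P. Alquier, T. T. Mai, and M. Pontil. Regret bounds for lifelong learning. *AISTATS*, 2017.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

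T. Duong, Z. Wang, and C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*, 2024.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

A. Gerogiannis, Y.-H. Huang, S. Bose, and V. Veeravalli. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782, 2026.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

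T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

H. Khosravi and X. Huo. Catching a moving subspace: Low-rank bandits beyond stationarity. arXiv:2605.20269, 2026.

T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

Y. Qin, T. Menara, S. Oymak, S. Ching, and F. Pasqualetti. Non-stationary representation learning in sequential multi-armed bandits. *ICML Workshop on Reinforcement Learning Theory*, 2021.

Y. Qin, T. Menara, S. Oymak, S. Ching, and F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. *IEEE Open J. Control Systems*, 2022.

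Z. Wang, C. Zhang, and R. Korlakai Vinayak. Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847, 2025.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

J. Yang, W. Hu, J. D. Lee, and S. S. Du. Impact of representation learning in linear bandits. *ICLR*, 2021.

# Appendix

## A. General Instrumental Lemmas

The tools in this section are standard. Lemma 4 is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021).

**Lemma 3 (Fixed share)** *Start from the uniform distribution and make at most $u$ updates $w_{s+1}=\mathrm{FS}_u(w_s,g_s)$ with $g_s\le1$. For any sequence $(i_s)$ with at most $v$ constant segments,*
$$\sum_s\big[g_s(i_s)-\langle w_s,g_s+g_s^2\rangle\big]\le v\log(2u|\mathcal I|)+1.$$

**Proof** Since $e^x\le1+x+x^2$ for $x\le1$, the $s$-th term is at most $\log\frac{w_{s+1}(i_s)}{w_s(i_s)}-\log(1-\frac1{2u})$. Telescope over each segment, using that all weights lie in $[1/(2u|\mathcal I|),1]$. ∎

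Write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and TV for total variation. For $0\le\gamma\le\Gamma$, the triangle inequality gives $\sqrt{\mathbb E_P\gamma}\le\sqrt{\mathbb E_Q\gamma}+\sqrt\Gamma\,\mathrm{Hel}(P,Q)$. Hence, for $\epsilon>0$,
$$\mathbb E_P\gamma\le(1+\epsilon)\mathbb E_Q\gamma+(1+1/\epsilon)\,\Gamma\,\mathrm{Hel}^2(P,Q).\tag{A.1}$$

**Lemma 4 (Sequential comparison)** *Let $P,Q$ be laws of a process with $u$ steps. Let $h_t$ be the squared Hellinger distance between their conditional laws of step $t$. For any stopping time $\tau\le u$,*
$$\mathrm{TV}(P,Q)\le Q(\tau<u)+5\sqrt\eta,\qquad\text{where }\eta=\mathbb E_Q\sum_{t\le\tau}h_t.$$

**Proof** Assume $\eta\le1$ and work under $Q$. Let $Y_t^2$ be the likelihood ratio $P/Q$ of the first $t$ steps. The conditional mean of $Y_t$ is $Y_{t-1}(1-h_t/2)$. Let $\sigma$ be the minimum of $\tau$ and the first time that $Y_t>2$. Then $1-\mathbb EY_\sigma\le\eta$ and $\mathbb EY_\sigma^2\le1$, so $\mathbb E(Y_\sigma-1)^2\le2\eta$. Therefore
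$$\mathrm{TV}(P,Q)=\mathbb E(1-Y_u^2)_+\le Q(\tau<u)+Q(Y_\sigma>2)+2\mathbb E|1-Y_\sigma|,$$
and the last two terms total at most $2\eta+2\sqrt{2\eta}$. ∎

## B. Supporting Results for Representation Transfer

Let $\bar\mu$ be a finitely supported distribution on tasks, and let $\mu$ be a distribution on its support. Write $\mu[z]=\mathbb E_{M\sim\mu}\prod_tM(o_t\mid x_t)$. For a policy $p$, let $P^p_\mu$ be the law of the transcript when $M\sim\mu$.

The likelihood ratio of $P^p_\mu$ to $P^p_{\bar\mu}$ is $\mu[z]/\bar\mu[z]$. It stays the same if we also record the policy's internal randomness, and so does the Hellinger distance.

To *plant* a task in an agent for $u$ tasks, put it at a uniformly random position and simulate the other tasks by independent draws from $\bar\mu$. This yields a single-task policy. Yang et al. (2021) use such simulations for lower bounds.

**Lemma 5 (Planting)** *Let $P$ and $Q$ be the laws of everything an agent sees in a bounded number of plays when its $u$ tasks are i.i.d. from $\mu$ and from $\bar\mu$, respectively. Let $p$ be the planted policy and $h=\mathrm{Hel}^2(P^p_\mu,P^p_{\bar\mu})$. Then $\mathrm{TV}(P,Q)\le12\sqrt{uh}$.*

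**Proof** Treat the agent's random seed as an initial step. Let $L_{i,t}$ be the likelihood ratio of the transcript of task $i$ after step $t$, with final value $L_i$. Put $h^{(i)}=\mathbb E_Q(\sqrt{L_i}-1)^2$, so that $\sum_ih^{(i)}=uh$.

Under both laws the posterior of the tasks is a product. Telescoping $\mathbb E_Q\sqrt{L_{i,t}}$ therefore gives
$$h^{(i)}=2\big(1-\mathbb E_Q\sqrt{L_i}\big)=\mathbb E_Q\sum_{t:\ i\text{ is played}}\sqrt{L_{i,t-1}}\,h_t.$$
Let $\tau$ be the first time that some $L_{i,t}<1/4$, or the last step if there is none. Then $\mathbb E_Q\sum_{t\le\tau}h_t\le2uh$.

For $E_i=\{\min_tL_{i,t}<1/4\}$, optional stopping gives $\mathbb E_Q[L_i1_{E_i}]\le Q(E_i)/4$. By the triangle inequality in $L^2$, this implies $h^{(i)}\ge Q(E_i)/4$. Lemma 4 now gives $\mathrm{TV}\le4uh+5\sqrt{2uh}$, which proves the claim because $\mathrm{TV}\le1$. ∎

A planted batch agent may play very badly when $\mu$ differs from $\bar\mu$. We therefore plant the task in batches of increasing size, and stop a batch if it falls behind the previous ones. Lu and Zhang (2026) use a related stopping device in context-lumpable bandits.

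**Lemma 6 (Low regret or information)** *For every $\bar\mu$ and $n\le N$, there is an $n$-round policy $p$ such that every $\mu$ as above that is supported on a single $\mathcal T_\phi$ satisfies*
$$\mathbb E_{M\sim\mu}\operatorname{reg}(p,M)\le a\sqrt n\,(1+kh),\qquad\text{where }h=\mathrm{Hel}^2(P^p_\mu,P^p_{\bar\mu}).$$

**Proof** Put $b=(\rho(k)+\sqrt{\log(3N)})\sqrt n$, $\ell=\lceil\log_2(2n)\rceil$ and $\bar j=\lfloor\log_2k\rfloor$. For $0\le j\le\bar j$, let
$$n_j=\Big\lfloor\frac{2^{j-\bar j}n}{\ell+2}\Big\rfloor,\qquad\varepsilon_j=\frac{2^{\bar j-j}(\ell+2)b}{n}.$$
Then $n_j\varepsilon_j\le b$. If $n_j=0$, then $\varepsilon_j\ge1$. Otherwise $b/n_j\le2\varepsilon_j$, and the definition of $\rho$ provides a batch agent $\mathsf B_j$ for $2^j$ tasks and horizon $n_j$ with expected regret at most $2^jb$.

*Step 1: the policy.* The policy keeps a value $v$, initially 0, and a fallback list of actions, initially arbitrary. Suppose that a run of $n_j$ rounds completes with average reward $\bar y$, and that $\bar y-b/n_j>v$. Then $v$ becomes $\bar y-b/n_j$, and the actions of the run become the fallback list.

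The policy goes through phases $0,\dots,\bar j$, skipping those with $n_j=0$. Phase 0 makes $\ell$ independent runs of $\mathsf B_0$. For $j\ge1$, phases $0,\dots,j$ are defined recursively by planting the task in the following agent for $2^j$ tasks.

- Run phases $0,\dots,j-1$ independently on each task $i$, obtaining values $v_i$.
- Run $\mathsf B_j$ from scratch. Let $W_i\ge0$ be the largest partial sum of $v_i-y$ over its plays of task $i$ so far, including the empty sum.
- Abort if $\sum_iW_i>60\cdot2^jb$. Update the values and lists only if $\mathsf B_j$ finishes without an abort.

The phases take at most $n$ rounds, and at most $\ell$ of them are nonempty. In the remaining rounds the policy plays uniformly from the fallback list.

By the Azuma–Hoeffding inequality, on any task, with probability at least $1-1/n$,
$$v\le\text{mean reward of the fallback list}\le f_M^*\quad\text{at all times.}\tag{B.1}$$

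Let $v^{(j)}$ be the value after phase $j$, and define
$$X^{(j)}=\min\{(f_M^*-v^{(j)})_+,\,12\varepsilon_0\},\qquad D_j=\mathbb E^p_\mu X^{(j)}.$$
Each run in phase 0 has $\mathbb E(f_M^*-\bar y+b/n_0)_+\le3b/n_0\le6\varepsilon_0$ for every $M\in\mathcal T_\phi$. By Markov's inequality and independence, $f_M^*-v^{(0)}>12\varepsilon_0$ has probability at most $2^{-\ell}$. Hence
$$\mathbb E^p_\mu(f_M^*-v^{(j)})_+\le D_j+1/n.\tag{B.2}$$

*Step 2: contraction.* We claim that, for $j\ge1$ with $2^jh\le240^{-2}$,
$$D_j\le D_{j-1}/4+180\varepsilon_j.\tag{B.3}$$
This is trivial if $n_j=0$. Otherwise let $P,Q$ be as in Lemma 5 for the agent of phase $j$. That lemma and data processing give $\mathrm{TV}(P,Q)\le1/20$. Write $D=D_{j-1}$ and $I_i=X_i^{(j-1)}-X_i^{(j)}\in[0,12\varepsilon_0]$. A bar over $I$, $X$ or $\gamma$ denotes the average over the $2^j$ tasks.

Work under $P$, and let $\mathsf B_j$ continue virtually after an abort. We have three bounds.

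- The quantity $W_i$ is at most $n_j(v_i-f^*_{M_i})_+$, plus the regret on task $i$, plus the largest partial sum of its noise. By (B.1) and Doob's inequality, $\mathbb E\sum_iW_i\le2^j(1+b+\sqrt{n_j})\le3\cdot2^jb$. So an abort has probability at most $1/20$.
- The $X_i^{(j-1)}$ are i.i.d. with mean $D$ and variance at most $12\varepsilon_0D$. So $\mathbb E|\bar X^{(j-1)}-D|\le\sqrt{12\varepsilon_jD}\le D/20+60\varepsilon_j$.
- Without an abort, $X_i^{(j)}\le(f^*_{M_i}-\bar y_i+b/n_j)_+$. The average of the right side over $i$ has expectation at most $3b/n_j\le6\varepsilon_j$.

Together these give $\mathbb E_P(D-\bar I)_+\le D/10+66\varepsilon_j$.

Let $\gamma_i$ be the mean of $I_i$ under the $\mu$-posterior of $M_i$ given its transcript $z_i$, with $\gamma_i=0$ if $\mu[z_i]=0$. This is a fixed function $\gamma$ of $z_i$ and of the values of task $i$ before and after the phase. Under $P$ it equals the conditional mean of $I_i$ given everything the agent sees. Jensen's inequality gives $\mathbb E_P\min(\bar\gamma,D)\ge0.9D-66\varepsilon_j$. Therefore
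$$\mathbb E^p_{\bar\mu}\gamma=\mathbb E_Q\bar\gamma\ge\mathbb E_Q\min(\bar\gamma,D)\ge0.85D-66\varepsilon_j.$$
On the other hand, $\mathbb E^p_\mu\gamma=D-D_j$ and $\varepsilon_0h\le\varepsilon_j$. So (A.1) with $\epsilon=0.1$ gives $\mathbb E^p_{\bar\mu}\gamma\le1.1(D-D_j)+132\varepsilon_j$. This proves (B.3).

Starting from $D_0\le12\varepsilon_0$, induction gives $D_j\le360\varepsilon_j$ as long as $2^jh\le240^{-2}$. Since $D_j$ is nonincreasing,
$$D_j\le360\varepsilon_j+C\varepsilon_0h\quad\text{for all }j.\tag{B.4}$$

*Step 3: regret.* Phase 0 costs at most $\ell b$. In phase $j\ge1$ we always have $\sum_iW_i\le61\cdot2^jb$. The planted task thus has $W\le61\cdot2^jb$ and $\mathbb E^p_{\bar\mu}W\le61b$. By (A.1), $\mathbb E^p_\mu W\le122b(1+kh)$. By (B.2) and (B.4), the phase costs at most
$$n_j(D_{j-1}+1/n)+\mathbb E^p_\mu W\le Cb(1+kh).$$
By (B.1), (B.2) and (B.4), the remaining rounds cost at most $nD_{\bar j}+2\le C\ell b(1+kh)$. Summing proves the lemma. ∎

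**Proof of Lemma 1** Represent a policy by the weights $p(z)=\prod_tp(x_t\mid z_{<t})$, which range over a polytope. Represent the scores by $\tilde g_z=p(z)g_z$. The pairs $(p,\tilde g)$ form a compact convex set. For fixed $(\phi,M)$, the left side of the desired inequality minus its right side is continuous and convex on this set, because $\tilde g^2/p$ is.

By the minimax theorem and compactness, it suffices to satisfy the inequality on average over any given finitely supported law $\nu$ of pairs $(\phi,M)$ with $M\in\mathcal T_\phi$. Let $\mu_\phi$ be the law of $M$ given $\phi$, and let $\bar\mu$ be its marginal law. Take $p$ from Lemma 6, and let $h_\phi$ be the value of $h$ for $\mu_\phi$. Define three laws of $(\phi,z)$:
$$U=\nu(\phi)P^p_{\mu_\phi}(z),\qquad V=w(\phi)P^p_{\bar\mu}(z),\qquad V'=\nu(\phi)P^p_{\bar\mu}(z).$$
Choose $g=\frac{U-V}{2(U+V)}$, with $0/0=0$. The average of the bracket in Lemma 1 is
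$$\sum\big[g(U-V)-g^2V\big]\ge\frac14\sum\frac{(U-V)^2}{U+V}\ge\frac14\mathrm{Hel}^2(U,V).$$
The distance $\mathrm{Hel}(V,V')$ equals the distance between the $\phi$-marginals of $U$ and $V$, so it is at most $\mathrm{Hel}(U,V)$. Hence $\mathbb E_\nu h_\phi=\mathrm{Hel}^2(U,V')\le4\,\mathrm{Hel}^2(U,V)$. Averaging Lemma 6 over $\phi$ completes the proof. ∎

**Proof of Proposition 1** At the start of each task, apply Lemma 1 with $n=N$. Run the policy, and restart it at most twice until the task ends. Update $w$ by $\mathrm{FS}_T$ with the score of the first run. By Lemma 3, the expected regret is at most $3a\sqrt N\,(S+16k(\Lambda+1))$. ∎

## C. Supporting Result for Track

Consider an attempt of an $n$-round policy $p$ whose ticks all belong to one task $M$. Every partial sum of $y^0-y$ is at most the regret of $p$ plus the maximum of a martingale with variance at most $n/2$. By the inequalities of Doob and Markov, conditionally on the past, an attempt with budget $\theta$ satisfies
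$$\Pr[\text{abort}]\le\frac{\operatorname{reg}(p,M)+2\sqrt n}{\theta}.\tag{C.1}$$

**Lemma 7 (Regret of Track)** *Suppose that the rounds of a run of Track contain at most one switch. Suppose also that $\operatorname{reg}(p_j,M)\le2^jU_j$ for all $j$ and each task $M$ of the run. Then the expected regret of the run is at most $CJ^32^q(1+\sum_jU_j)+\theta$, where $\theta=0$ if there is no guest.*

**Proof** Call the tick containing the first round of the second task the *switch tick*. Removing it leaves at most two pieces, each with a single task.

*Lead rounds.* Consider a period of lane $j$ inside a piece. Each of its at most $J$ attempts has expected regret at most $2^jU_j$. So a uniform element of the resulting list has expected gap at most $JU_j/2^j$.

We compare the lead rounds with the following choice of lanes. At a tick preceded by $u$ ticks of its piece, choose the largest $j$ with $2P_j\le u$, or $j=0$ if there is none. When $2P_j\le u$, list $j$ comes from a period inside the piece, and this $j$ is chosen for at most $2P_j$ such ticks. This choice has at most $2J$ segments, and its expected regret is at most
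$$1+4P_0+\sum_j4P_jJU_j/2^j.$$
By Lemma 3, the lead rounds lose at most
$$2^q\big(2J\log(2J^24^q)+1\big)+2^{-q}J\cdot J4^q$$
more in expectation. Their expected regret is therefore $E_0\le CJ^22^q(1+\sum_jU_j)$.

*Other rounds.* Repeating the lead action costs at most $E_0+1$ per lane. Lane $j$ has $2^{q-j}$ periods, so its attempts in slots that avoid the switch tick cost at most $J2^qU_j$ in total.

Each lane has at most one other attempt. By optional stopping, its expected regret is at most $E_0+2$, plus its budget times the probability that it starts. For the guest, the last term is at most $\theta$. For slot 0 it is 1. Slot $i\ge1$ starts only if slot $i-1$, which lies in the first piece, was aborted. By (C.1), its term is at most $4(2^jU_j+2^{j+1})$. Summing over the lanes proves the lemma. ∎

## D. Proof of Theorem 1

Prolong the last task so that the last frame is complete. Three consecutive frames have $9m\le N$ rounds, so they contain at most one switch.

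Call frame $e$ *regular* if $1<e<F$ and $\phi_t$ is constant over frames $e-1$, $e$ and $e+1$. At most $3n_c$ frames are irregular. Let $\phi^e$ be the representation at the first round of frame $e$. Fix $j$, and define
$$U_{e,j}=\max_{M\text{ in frame }e}2^{-j}\operatorname{reg}(p_{e,j},M),\qquad Z_{e,j}=G_{e,j}(\phi^e)-\langle w_{e,j},G_{e,j}\rangle.$$
The weights $w_{e,j}$ are determined before frame $e-1$ begins.

*Step 1: regret implies progress.* Consider a run of Track with guest $p_{e,j}$, played entirely on one task $M$. Let $s(M)$ be the expectation of
$$\big(g_z^{e,j}(\phi^e)-\langle w_{e,j},g_z^{e,j}\rangle\big)\,1\{\text{the guest completes}\}\in[-1,1].$$
Suppose that $M\in\mathcal T_{\phi^e}$, and put $u=2^{-j}\operatorname{reg}(p_{e,j},M)$. Whatever the other inputs of Track are, Lemma 1 and (C.1) give
$$s(M)\ge\frac{u/a-1}{16k}-\frac{u+2}{32ak}\ge\frac{u/a-4}{32k}.$$

Each of the frames $e\pm1$ hosts this guest with probability $1/(2Jk)$. By Lemma 2, its conditional expected contribution to $Z_{e,j}$ is the average of $s(M_t)$ over its middle third.

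If frame $e$ is regular, then every task occurring in it fills frame $e-1$ or frame $e+1$. Hence
$$\mathbb EZ_{e,j}\ge\frac{\mathbb EU_{e,j}/a-8}{32k}.\tag{D.1}$$
For an irregular frame, we have $\mathbb EZ_{e,j}\ge-2$, and Lemma 1 gives $U_{e,j}\le17ak$.

*Step 2: progress is bounded.* Each of the two contributions to $G_{e,j}$ has entries of absolute value at most $3Jk$. Each is nonzero with conditional probability at most $1/(2Jk)$. So $|G_{e,j}|\le6Jk$ and $\mathbb E\langle w_{e,j},G_{e,j}^2\rangle\le18Jk$. Applying Lemma 3 to each residue class of $e$ modulo 3 gives
$$\sum_e\mathbb EZ_{e,j}\le18Jk^2(\Lambda+1)+3F/k.$$
Together with (D.1) and the bounds for irregular frames, this yields
$$\sum_e\mathbb EU_{e,j}\le Ca\,(F+Jk^3\Lambda).\tag{D.2}$$

*Step 3: total regret.* Each frame consists of three runs of Track. Its expected guest budget is at most $\frac1k\cdot32ak2^q$. By Lemma 7 and (D.2),
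$$\mathbb ER_T\le\sum_e\Big[CJ^32^q\Big(1+\sum_j\mathbb EU_{e,j}\Big)+32a2^q\Big]\le CaJ^5\sqrt N\,(S+k^3\Lambda).$$
Since $J\le C\log(3N)$, the theorem follows. ∎

## E. Proof of Theorem 2

Put $\kappa=2^H$, $n=\kappa^2$, $\delta=1/(2\kappa)$ and $D=5H+6$, so that $N=\beta n$. We first treat $L=n_c=1$. A representation is a secret $\sigma\in\{0,1\}^D$.

*Step 1: the tasks.* The actions are the *arms* $\{0,1\}^D$ and a large finite set of *names*. A task is either *real* or *blank*. Every arm pays $1/2$, except that arm $\sigma$ pays $1/2+\delta$ in a real task.

A task also contains *chains*. Each chain has $Hn$ nodes, $H$ bits, and a message that is either empty or in $[D]\times\{0,1\}$. All nodes have distinct names.

- Playing the name of node $t$ of a chain pays $1/2-2^{\lceil t/n\rceil}\delta$ and shows the name of the next node.
- Node $jn$ also shows the $j$-th bit, and the last node also shows the message.
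- Unused names pay 0.

Some of the chains are the task's *own*. In every round, the observation *offers* the name of the first node of a uniformly drawn own chain. The set $\mathcal T_\sigma$ consists of all tasks for which this random chain has the following law. Its bits are uniform. If the task is real and all bits are one, its message is $(i,\sigma_i)$ with $i$ uniform. Otherwise its message is empty. Chains that are not a task's own are unrestricted.

*Step 2: the batch problem.* Consider $j$ tasks and a horizon $n'\le N$. If $n'\le Hn$, play any arm, at cost at most $jn'\delta$.

Otherwise, treat the tasks in turn. Once $\sigma$ is known, play it. Until then, follow one offered chain up to its first zero bit or its end, and play any arm in the other rounds. Following the chain has expected cost at most
$$\sum_{i=1}^H2^{1-i}n(2^i+1)\delta\le3Hn\delta.$$
Arms have a cost only on real tasks. Each real task reveals any given bit of $\sigma$ with probability $1/(\kappa D)$. So the expected number of real tasks needed to learn $\sigma$ is at most $\kappa D^2$. In both cases,
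$$R^{\rm b}(j,n')\le3j\delta\sqrt{Hnn'}+\min(j,\kappa D^2)\,n'\delta\le\Big(\tfrac32\sqrt H\,j+\tfrac12D\sqrt{\kappa\beta j}\Big)\sqrt{n'}.$$
Since $k=\kappa\beta$, this gives $\rho(k)\le CH$.

*Step 3: the silent stream.* Draw $\sigma$ uniformly. Given $\sigma$, the stream consists of $K=\lfloor c_1\kappa^3/\beta^7\rfloor$ independent *cells* of $4N$ rounds, where $c_1$ is a small constant. A cell is of one of two equally likely kinds.

- A *real cell* has a blank, a real and a blank task, of lengths $N$, $N$ and $2N$. They contain the same chains, but have disjoint collections of own chains.
- A *decoy cell* has two blank tasks. The first ends at a round $\tau$ that is uniform on $\{N+1,\dots,3N\}$. The two tasks have disjoint collections of own chains. A fraction $1/(8\beta)$ of the first task's own chains are *flagged*, independently of their bits. In the second task, each flagged chain has all bits equal to one and a uniformly random nonempty message. In all other respects the two tasks contain the same chains.

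All these tasks belong to $\mathcal T_\sigma$. Make the collections very large, with exactly the stated proportions. In each cell, name the nodes by an independent uniform injection into a much larger set.

Except with arbitrarily small probability, no chain is offered twice, and the agent never plays a valid name that it has not been shown in the current cell. The names themselves are random labels that the agent could generate alone. Up to total variation $1/16$, we may therefore assume that every round offers a fresh independent chain, and that a node can be played only after its predecessors. We also fix the agent's random seed.

Let $P_\sigma$ be the law of the interaction when the reward of arm $\sigma$ is lowered to $1/2$. It agrees with the true interaction until that arm is played. Let $P_0$ be the law obtained by also replacing the bit $\sigma_i$ in each message of a real chain by an independent uniform bit. Then $P_0$ does not depend on $\sigma$.

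*Step 4: one cell.* Fix the history before a cell. Let $R_\sigma$ and $R_0$ be the two laws of its transcript if it is real. Let $Q$ be the law if it is a decoy. Let $\mathcal E$ be the event that the agent plays the last node of some chain in the cell.

Call a chain *opened* once one of its bits has been shown, and *golden* once its nonempty message has been shown. At most $4\beta$ chains are opened in a cell. A chain offered at round $t$ is not opened before round $t+n$.

For a full or partial transcript with a golden chain, let $t^*$ be the latest round at which one of its golden chains was offered. Call the transcript *ambiguous* if it has one or two golden chains and shows no nonempty message before round $t^*+n$. We claim that, for $R\in\{R_\sigma,R_0\}$ and every ambiguous $z$,
$$R(z)\le\epsilon\,Q(z),\qquad\text{where }\epsilon=1024\beta^3/\kappa.\tag{E.1}$$

Assume $R(z)>0$, so that $N<t^*\le2N$. Suppose that $z$ shows $s$ distinct bits and has $u\le2$ golden chains. Then $R(z)\le2^{-s}D^{-u}$. A decoy cell produces $z$ whenever the following four conditions hold.

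- The switch satisfies $t^*\le\tau<t^*+n$. This has probability $1/(2\beta)$.
- Among the opened chains, exactly the golden ones are flagged. Given the first condition, this has probability at least $\frac12(8\beta)^{-2}$.
- The messages of the flagged chains agree with $z$. This has probability $(2D)^{-u}$.
- The original bits of every opened chain, except the one offered at $t^*$, agree with $z$. This has probability $2^{-s}\kappa$.

Indeed, the chain offered at $t^*$ shows all its bits after $\tau$, and the last nodes of golden chains are played only after $\tau$. Multiplying the four probabilities proves (E.1).

A transcript stopped at its first nonempty message is ambiguous. Hence $R(\text{some chain is golden})\le\epsilon Q(\mathcal E)$.

Now consider a full transcript that has a golden chain but is not ambiguous. Either it has at least three golden chains, or a chain that was unopened at the first nonempty message becomes golden later. In a real cell, each newly opened chain has all bits equal to one with probability $1/\kappa$, independently of the past. These transcripts thus have total $R$-probability at most
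$$\epsilon Q(\mathcal E)\cdot4\beta/\kappa+(4\beta/\kappa)^3.$$

The laws of the cell under $P_\sigma$ and $P_0$ are $(R_\sigma+Q)/2$ and $(R_0+Q)/2$. They agree on transcripts with no golden chain. By (E.1), ambiguous transcripts contribute at most $\epsilon^2Q(\mathcal E)/2$ to their squared Hellinger distance. The remaining transcripts contribute at most the last display. Since $Q(\mathcal E)\le2P_0(\mathcal E\mid\text{past})$, the squared Hellinger distance for the cell is at most
$$C\beta^6\kappa^{-2}P_0(\mathcal E\mid\text{past})+64\beta^3\kappa^{-3}.\tag{E.2}$$

*Step 5: all cells.* Freeze the process once $\mathcal E$ has occurred in $E=\lceil K\beta/\kappa\rceil$ cells. For large $H$ we have $E\le2K\beta/\kappa$. So the $P_0$-expectation of the sum of (E.2) before the freeze is at most
$$CK\beta^7/\kappa^3\le Cc_1.$$
For small $c_1$, Lemma 4 shows that the two frozen laws are within total variation $1/8$.

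Under $P_0$, the agent plays the uniformly random arm $\sigma$ with probability at most $4KN2^{-D}\le1/16$. In the true interaction, therefore, with probability at least $3/4$ the simplification of Step 3 is valid and arm $\sigma$ is not played before the freeze. With probability at least $1/2$, at least half of the cells are real. Both events hold with probability at least $1/4$, and then there are two cases.

- The process froze. Each of $E$ cells then contains $n$ plays with gap at least $1/2$. The regret is at least $En/2\ge KN\delta$.
- The process never froze. Every round of every real task then has gap at least $\delta$. The regret is at least $KN\delta/2$.

The expected regret is thus at least $KN\delta/8$. Since $S=4K$ and $N\delta=\sqrt{\beta N}/2$, this equals $\frac1{64}\sqrt\beta\,S\sqrt N$.

*Step 6: general $L$ and $n_c$.* Let a representation be a list $(\sigma^1,\dots,\sigma^L)$ of secrets. Its tasks of level $l$ are those of $\mathcal T_{\sigma^l}$, with $(\sigma^1,\dots,\sigma^{l-1})$ appended to every observation. Then $\log|\Phi|=LD\log2$.

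A batch agent first plays one arm on each task, at total cost at most $j\delta$. This reveals the secrets of all levels below the highest one present. It then applies Step 2 to the tasks of that highest level. So we still have $\rho(k)\le CH$.

For the stream, draw $n_c$ independent uniform representations. Present the levels of each in increasing order, using $K$ cells per level. Each of these $n_cL$ stages has a secret that is independent of the past and of the appended list. Step 5 therefore applies to every stage, and $S=4Kn_cL$ lies in the stated range. The bound holds on average over the stream, so it holds for some fixed stream. ∎

## F. Proof of Corollary 1

*Discretization.* Let $s=C\sqrt{\log(3T)}$. Clip each reward to $[-s,s]$, and replace the clipped value $y$ by a Bernoulli variable with mean $1/2+y/(2s)$. Its overall mean is within $T^{-3}$ of $1/2+x^\top\theta/(2s)$.

Restrict the actions to a sufficiently fine finite net. Let $\Phi$ be a $T^{-3}$-net of $r$-dimensional subspaces, so that $\log|\Phi|=\tilde O(dr)$. Let $\mathcal T_\phi$ consist of the Bernoulli tasks with means $1/2+x^\top\theta/(2s)$, where $\theta\in\phi$ obeys the norm constraints. These approximations change the law of the interaction by $O(T^{-2})$ in total variation, and regret is rescaled by $2s$. It remains to bound $\rho$.

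*Part 1.* Consider $j$ tasks with horizon $n$. On task $i$, form two independent unbiased estimates $\theta_i+\xi_i$ and $\theta_i+\xi_i'$, each from $n_1$ uniformly random coordinate vectors. Their mean squared errors are at most $v=s^2d^2/n_1$. Let $\hat\Pi$ be the rank-$r$ projector maximizing $\sum_i(\theta_i+\xi_i)^\top\hat\Pi(\theta_i+\xi_i')$, and put $e=\sum_i\|(I-\hat\Pi)\theta_i\|^2$.

Let $\Xi$ and $\Xi'$ have columns $\xi_i$ and $\xi_i'$. Let $V$ project onto the row space of $[\theta_1,\dots,\theta_j]$. Comparing $\hat\Pi$ with the true projector gives
$$e\le\sqrt e\,\|(\Xi+\Xi')V\|_F+\sqrt{2r}\,\|\Xi\Xi'^\top\|_F.$$
The two norms have second moments at most $2rv$ and $jv^2$. Hence $\mathbb Ee\le Cv(r+\sqrt{rj})$.

Next, estimate $\hat\Pi\theta_i$ from $n_2$ random vectors of an orthonormal basis of the range of $\hat\Pi$. The mean squared error is at most $s^2r^2/n_2$. Then play greedily for this estimate $\hat\theta_i$, at a cost of at most $2\|\hat\theta_i-\theta_i\|^2/\|\theta_i\|$ per round. With $n_1=\big\lceil d\sqrt{n(r+\sqrt{rj})/j}\,\big\rceil$ and $n_2=\lceil r\sqrt n\rceil$, we obtain
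$$R^{\rm b}(j,n)=\tilde O\big((jr+d\sqrt{rj}+dr^{1/4}j^{3/4})\sqrt n\big).$$
This bound is trivial if $2n_1+n_2>n$. For $k=\lceil d^4/r^3\rceil$ it gives $\rho(k)=\tilde O(r)$, and Theorem 1 applies.

*Part 2.* Hu et al. (2021) consider $j$ linear bandits played concurrently for $n$ rounds, with actions and parameters of norm at most 1, 1-sub-Gaussian noise, and a shared $r$-dimensional subspace. They prove a total regret bound of $\tilde O(j\sqrt{drn}+d\sqrt{rjn})$ for arbitrary action sets. Thus $\rho(d)=\tilde O(\sqrt{dr})$, and Theorem 1 with $k=d$ gives the claim. ∎
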